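# A SHORT PROOF OF A CORRECTED FEDADM BOUND VIA A MOVING COMPARISON POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of the FedADM paper bounds the loss of federated gradient descent with adaptive proximal terms. That theorem is false as printed, and we give three one-dimensional counterexamples. We then prove a corrected theorem by a short argument that needs no centralized reference trajectory and no recursion for reciprocal losses. When the learners share their constants and proximal coefficient, and the Lipschitz constant satisfies $\rho\ge1$, we recover the printed right-hand side with all its numerical constants. The proximal term at the optimum must then be measured from the initial model. Without proximal terms, our result improves term by term on the bound of Wang et al. (2019), on which the FedADM analysis is modeled.

## 1 INTRODUCTION

Federated learners save communication by taking $\tau$ gradient steps between aggregations, and their models drift apart in the meantime. FedADM (Anonymous) limits this drift with adaptive proximal terms. It chooses $\tau$ by minimizing the bound in its Theorem 1, which is reached in three stages:

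1. The learners are compared with a restarted centralized run.
2. The loss gap is estimated under four side conditions involving a threshold.
3. The threshold is eliminated.

**Question 1** *Can the bound be obtained directly from the averaged model, without losing its constants?*

For the literal statement the answer is no, because the statement is false. For a corrected statement the answer is yes. This paper makes three contributions:

- *A Direct Proof*: Two elementary lemmas and one induction give a bound $(\sqrt A+\sqrt B)^2$, where $A$ measures optimization error and $B$ measures drift (Theorem 1).
- *The Corrected FedADM Bound*: The printed constants follow by substitution (Corollary 1). Our drift term is cubic in $\tau$, whereas the printed one is exponential.
- *Counterexamples*: The printed theorem can fail when $\rho$ is small, when constants are averaged over learners, and when the proximal term at the optimum is measured from the output (Section 5).

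## 2 RELATED WORK

**Convergence Guarantees** The closest earlier result is Theorem 2 of Wang et al. (2019), which has no proximal terms and uses the three stages above. The main text of the FedADM paper follows the same route; its appendices were not available to us. Khaled et al. (2019) and Woodworth et al. (2020) instead analyze the averaged model through the variance of the local models; see also Patel et al. (2026). We borrow this device, which treats the averaged gradient as an inexact oracle in the sense of Devolder et al. (2014). The usual telescoping argument bounds a time average of the iterates, with a larger leading constant, so it does not give the inequality considered here.

**Comparison Points** The sharp constant $1/4$ for gradient descent is due to Drori & Teboulle (2014), and Teboulle & Vaisbourd (2023) gave an elementary proof. Moving the comparison point toward the iterates is an idea of Zamani & Glineur (2023). Our potential is the expression minimized in a Moreau envelope. Condat & Richtárik (2026) use the envelope itself as a potential, building on work of Grimmer and Shen. Liu & Hu (2026) move the comparison point by the same fraction as we do, for Douglas–Rachford splitting. Our additions are the absorption of federated drift into this argument and an invariant that lets the proximal center move.

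**Data Heterogeneity** Local methods can have fixed points that are not minimizers (Pathak & Wainwright, 2020). Our first two counterexamples use this known effect.

## 3 FEDERATED OPTIMIZATION: METHODS

### 3.1 THE FEDADM ITERATION

Write $\mathbb E$ for the average over the $n$ learners, with any fixed probability weights, and put $F=\mathbb E F_i$. There are $K$ rounds of $\tau$ steps, and $T=K\tau$. Round $k$ has a center $a_k$, coefficients $\mu_{i,k}\ge0$ with average $\bar\mu_k$, and objectives

$$f_{i,k}(w)=F_i(w)+\frac{\mu_{i,k}}2\|w-a_k\|^2,\qquad f_k(w)=F(w)+\frac{\bar\mu_k}2\|w-a_k\|^2 .$$

All learners begin round $k$ at $w((k-1)\tau)$ and iterate

$$w_i(t+1)=w_i(t)-\eta\nabla f_{i,k}(w_i(t)),\qquad w(t)=\mathbb E\,w_i(t).$$

The first center is $a_1=w(0)$. The server sets $a_{k+1}=w(k\tau)$ if $f_k(w(k\tau))<f_k(a_k)$, and $a_{k+1}=a_k$ otherwise. The output is $\hat w=a_{K+1}$. Since $F(a_{k+1})\le f_k(a_{k+1})=\min\{F(a_k),f_k(w(k\tau))\}$, we have

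$$F(\hat w)\le f_K(\hat w)\le M:=\min_{1\le k\le K}f_k(w(k\tau)). \tag{1}$$

### 3.2 DEFINITIONS AND THE PRINTED BOUND

The hypotheses of the FedADM paper are as follows.

- Each $f_{i,k}$ is convex and $(\beta_i+\mu_{i,k})$-smooth.
- Each $F_i$ is $\rho_i$-Lipschitz, and $\|w_i(t)-a_k\|\le\xi$ throughout round $k$. This is how we read its Lipschitz constant $\rho_i+\mu_{i,k}\xi$ for $f_{i,k}$, since a quadratic term is not globally Lipschitz.
- The gradient of learner $i$ is within $\delta_i$ of the average gradient.
- Between rounds, each coefficient changes by $\alpha(\|w_i-a_k\|-\xi)$, where $\alpha\ge0$.

Let $\rho,\beta,\delta$ be the averages of $\rho_i,\beta_i,\delta_i$, let $w^*$ be the optimum, and let $F^p$ denote the global loss with its proximal term. For $\eta\le1/(\beta+\max\mu_{i,k})$, the printed theorem claims

$$F^p(\hat w,\bar\mu_K)-F^p(w^*,\bar\mu_K)\le\frac1{4\eta\varphi T}+h'(\tau)+(\rho+\bar\mu_K\xi)\rho h(\tau), \tag{2}$$

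where

$$h(\tau)=\frac\delta n\sum_i\frac{\beta+\bar\mu_k}{\beta+\mu_{i,k}}\left(\frac{(1+\eta(\beta+\mu_{i,k}))^\tau-1}{\beta+\mu_{i,k}}-\eta\tau\right),$$

$$\varphi=\frac{1-\eta(\beta+\bar\mu_k)/2}{\max_{0\le l<K}\|w(l\tau)-w^*\|^2},\qquad h'(\tau)=\sqrt{\frac{2T\rho h(\tau)+2\tau\bar\mu_K\xi h(\tau)+\tau(\bar\mu_K-\bar\mu_1)}{\eta\varphi T^2}}.$$

We take $F^p$ to be an average over learners, as its stated smoothness constant requires. Taking a sum would only enlarge the violations in Section 5.

## 4 THEORETICAL ANALYSIS

We first bound the quantity $M$ of equation 1, and then translate the result into the notation of equation 2.

### 4.1 CONVERGENCE ANALYSIS

**Assumption 1** *There are constants $L>0$ and $\zeta\ge0$ such that:*

1) *each $f_{i,k}$ is convex and $L$-smooth, and $q:=\eta L\in(0,1]$;*

2) *$\bar\mu_1\ge\dots\ge\bar\mu_K\ge0$;*

3) *at every step, $\mathbb E\|z_i-\mathbb Ez_i\|^2\le\zeta^2$ holds for $z_i=\nabla f_{i,k}(w_i(t))$ or for $z_i=\nabla f_{i,k}(w(t))$.*

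The two options in 3) correspond to the gradient divergences of the FedADM paper and of Wang et al. (2019), respectively. Put

$$c=2\eta(2-q),\qquad e_j=\tfrac12L\eta^2\zeta^2j^2,\qquad B=L\eta^2\zeta^2\left[\binom\tau2+q\binom\tau3\right].$$

Both lemmas below use Assumption 1 and concern a time $t=(k-1)\tau+j$ with $0\le j<\tau$.

**Lemma 4.1** *Let $V_t=\mathbb E\|w_i(t)-w(t)\|^2$. Then*

$$\tfrac L2V_t\le e_j\le B,\qquad f_k(w(t+1))\ge M-B+e_j .$$

Thus an average formed in the middle of a round, which the server never sees, cannot be much better than $M$. Appendix A gives the proof.

**Lemma 4.2** *For a point $y$, let $r=\|w(t)-y\|$ and $s=\|w(t+1)-y\|$. Suppose that $\Delta:=f_k(w(t+1))-f_k(y)-e_j\ge0$. Then some $X\in[0,r]$ satisfies*

$$c\Delta\le r^2-X^2,\qquad 2s\le r+X .$$

In particular $s\le r$, so the averaged model approaches every sufficiently better point. Appendix B gives the proof.

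**Theorem 1 (Corrected Upper Bound)** *Under Assumption 1, every point $u$ satisfies*

$$M-f_1(u)\le\big(\sqrt A+\sqrt B\big)^2,\qquad A=\frac{\|w(0)-u\|^2}{4\eta(1-\eta L/2)T}. \tag{3}$$

The proof, in Appendix C, starts a comparison point at $u$. When $N$ steps remain, it moves this point a fraction $1/(2N-1)$ of the way to the next average.

### 4.2 THE FEDADM BOUND

**Corollary 1** *Assume the hypotheses of Section 3.2 with common constants $\rho_i=\rho$ and $\beta_i=\beta$. Let $\mu=\max\mu_{i,k}$, $G=\rho+\mu\xi$ and $\eta\le1/(\beta+\mu)$. Evaluate $h$ and $\varphi$ with every coefficient set to $\mu$. Then*

$$f_K(\hat w)-f_1(w^*)\le\frac1{4\eta\varphi T}+\sqrt{\frac{Gh(\tau)}{\eta\varphi T}}+Gh(\tau). \tag{4}$$

*If all coefficients equal $\mu$, then also*

$$f_K(\hat w)-f_1(w^*)\le\frac1{4\eta\varphi T}+h'(\tau)+(\rho+\mu\xi)h(\tau). \tag{5}$$

*For $\rho\ge1$, the right side of equation 5 is at most that of equation 2.*

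*Proof.* Take $L=\beta+\mu$. The coefficients never increase, because $\|w_i-a_k\|\le\xi$. The gradients $z_i$ have norm at most $G$, so

$$\mathbb E\|z_i-\mathbb Ez_i\|^2=\mathbb E\langle z_i-\mathbb Ez_i,z_i\rangle\le G\delta .$$

Hence Assumption 1 holds with $\zeta^2=G\delta$. The binomial theorem gives $h(\tau)=\frac\delta L\sum_{l\ge2}\binom\tau lq^l$, so $B\le Gh(\tau)$. For $u=w^*$ we have $A\le1/(4\eta\varphi T)$. Equations 1 and 3 now give equation 4.

If all coefficients equal $\mu$, then $\mu\|w_i(t)-a_k\|\le\rho$ at all times. Indeed, a local step turns a bound $\rho$ on this quantity into $(1-\eta\mu)\rho+\eta\mu\rho=\rho$. Averaging preserves the bound, and a change of center resets the quantity to zero. So the argument above also works with $G=\min\{\rho+\mu\xi,2\rho\}$. Equation 5 follows because $\sqrt{2\rho h(\tau)/(\eta\varphi T)}\le h'(\tau)$. ∎

For $\mu=0$ and common constants with $\rho\ge1$, this proves equation 2 exactly as printed. For $\mu=0$ and any $\rho$, equation 4 is term by term at most the bound of Wang et al. (2019), namely

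$$\frac1{2\eta\varphi T}+\sqrt{\frac1{4\eta^2\varphi^2T^2}+\frac{\rho h(\tau)}{\eta\varphi\tau}}+\rho h(\tau).$$

For $\mu>0$, the value $f_1(w^*)$ includes a proximal term measured from $w(0)$. The next variant removes that term at the price of a larger drift term. Since $F^p(w^*,\bar\mu_K)\ge F(w^*)$, it applies wherever the proximal term at the optimum is centered.

**Proposition 1** *Assume parts 1) and 3) of Assumption 1. Let each $F_i$ be convex, let $\mu_{i,k}\in[0,\mu]$ be arbitrary, and let $\|w_i(t)-a_k\|\le\xi$ throughout. With $R=\|w(0)-u\|$,*

$$M-F(u)\le\Big(\sqrt A+\sqrt{B+\mu\xi(R+\xi/2)}\Big)^2 .$$

Appendix D gives the one additional estimate this requires.

## 5 COUNTEREXAMPLES

### 5.1 SETUP

All examples are on the real line with equal weights. Let $H(x)=x^2/2$ for $|x|\le2$, and $H(x)=2|x|-2$ otherwise. This function is convex, $1$-smooth and $2$-Lipschitz. The definition of $h$ gives $h(2)=\delta(\beta+\bar\mu_k)\eta^2$.

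We take $w^*$ to minimize $F$. The violations persist if $w^*$ minimizes $F^p$ instead. The left side can then only grow, the limits in Cases 1 and 2 are unchanged, and in Case 3 the optimum moves closer to $w(0)$.

### 5.2 RESULTS

**Case 1: Small $\rho$.** Take two learners with $F_1=\lambda H$ and $F_2(x)=-\lambda x$, where $\lambda>0$. Set

$$\rho_i=2\lambda,\quad\beta_i=\lambda,\quad\delta_i=\tfrac32\lambda,\quad\mu_{i,k}=\tfrac\lambda3,\quad\eta=\tfrac3{4\lambda},\quad\tau=2,\quad w(0)=\tfrac74 .$$

The local paths are $\frac74\to\frac7{16}\to\frac7{16}$ and $\frac74\to\frac52\to\frac{49}{16}$. Their endpoints average to $\frac74$, so every aggregate and every center equals $\frac74$. Both endpoints lie at distance $\xi=\frac{21}{16}$ from the center, so the coefficients stay fixed for every $\alpha$.

Here $w^*=1$, and the left side of equation 2 is

$$\Big(\frac\lambda4-\frac\lambda6\Big)\Big(\frac34\Big)^2=\frac{3\lambda}{64}.$$

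Since $h(2)=9/8$ and $\varphi$ is a positive constant, the right side tends to $351\lambda^2/64$ as $T\to\infty$. Equation 2 therefore fails for $\lambda<1/117$ and large $T$.

**Case 2: Averaged Constants.** In Case 1, take $\lambda=n\ge3$ and $\alpha=0$. Add $n-2$ learners with zero loss, zero coefficient and $\rho_i=\beta_i=1$. The aggregates remain at $\frac74$, and the left side becomes $\frac2n\cdot\frac{3n}{64}=\frac3{32}$.

The averaged constants satisfy $4\le\rho\le5$, $\beta\le3$ and $\bar\mu_k=\frac23$, so $\eta=3/(4n)$ is admissible. Within distance $\xi$ of the center, two gradients have size at most $3n$ and the rest vanish. We may therefore take $\delta=12$, which gives $h(2)=O(n^{-2})$. As $T\to\infty$, the right side tends to a limit of order $n^{-2}$. Equation 2 fails for large $n$ and $T$, even though $\rho\ge1$.

In Cases 1 and 2 the center never moves, so they refute equation 2 whichever round's center is used in $F^p$.

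**Case 3: The Output as Center.** Read literally, $F^p$ in equation 2 is centered at the global model $\hat w$. Take one learner with $F=H$, and set

$$\rho=2,\quad\beta=1,\quad\delta=0,\quad\mu=\tfrac13,\quad\eta=\tfrac34,\quad K=1,\quad\tau=32,\quad w(0)=12,\quad\xi=6 .$$

Then $w(t)=6+6(3/4)^t$, and the server accepts $\hat w=w(32)$. With $w^*=0$, the left side is

$$2\hat w-2-\hat w^2/6=4-(\hat w-6)^2/6>3.9 .$$

We have $h=h'=0$ and $\varphi=1/288$, so the right side equals $3$. Equation 2 thus fails even with common constants and $\rho\ge1$.

## 6 CONCLUSION

The FedADM bound cannot be proved as printed. A corrected bound follows from a variance estimate and a moving comparison point, and it retains the printed numerical constants. The corrections concern the extra factor $\rho$, the averaged constants and the proximal center, and each answers an explicit counterexample. Other repairs may be possible. In particular, we have not determined whether equation 5 holds with $f_K(w^*)$ in place of $f_1(w^*)$ when $\mu>0$ and the center moves.

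## REFERENCES

Anonymous. FedADM: Adaptive federated learning via dissimilarity measure. Manuscript under double-blind review.

Laurent Condat and Peter Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. *arXiv:2611.32428*, 2026.

Olivier Devolder, François Glineur, and Yurii Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

Yoel Drori and Marc Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145:451–482, 2014.

Ahmed Khaled, Konstantin Mishchenko, and Peter Richtárik. First analysis of local GD on heterogeneous data. *arXiv:1909.04715*, 2019.

Kang Liu and Jianchen Hu. Sharp last-iterate objective bounds for Douglas–Rachford splitting. *arXiv:2612.01305*, 2026.

Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

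Kumar Kshitij Patel, Rustem Islamov, Sebastian U. Stich, Aurelien Lucchi, Eduard Gorbunov, and Lingxiao Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. *arXiv:2607.14731*, 2026.

Reese Pathak and Martin J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *Advances in Neural Information Processing Systems*, 33:7057–7066, 2020.

Marc Teboulle and Yakov Vaisbourd. An elementary approach to tight worst case complexity analysis of gradient based methods. *Mathematical Programming*, 201:63–96, 2023.

Shiqiang Wang, Tiffany Tuor, Theodoros Salonidis, Kin K. Leung, Christian Makaya, Ting He, and Kevin Chan. Adaptive federated learning in resource constrained edge computing systems. *IEEE Journal on Selected Areas in Communications*, 37(6):1205–1221, 2019.

Blake Woodworth, Kumar Kshitij Patel, and Nathan Srebro. Minibatch vs local SGD for heterogeneous distributed learning. *arXiv:2006.04735*, 2020.

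Moslem Zamani and François Glineur. Exact convergence rate of the last iterate in subgradient methods. *arXiv:2307.11134*, 2023.

## A PROOF OF LEMMA 4.1

The standard deviation $\sigma(z)=(\mathbb E\|z_i-\mathbb Ez_i\|^2)^{1/2}$ is a seminorm. Under the first option of Assumption 1, part 3), its triangle inequality gives $\sqrt{V_{t+1}}\le\sqrt{V_t}+\eta\zeta$ within a round.

Under the second option, put $S_i=I-\eta\nabla f_{i,k}$. This map is nonexpansive, because a convex $L$-smooth $f$ satisfies $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/L$ (Nesterov, 2004, Theorem 2.1.5). Applying $\sigma$ to

$$w_i(t+1)=\big[S_i(w_i(t))-S_i(w(t))\big]+S_i(w(t))$$

gives the same inequality. Each round starts with variance zero, so $\frac L2V_t\le e_j$.

Write $g_i=\nabla f_{i,k}(w_i(t))$, $g=\mathbb Eg_i$ and $d=\nabla f_k(w(t))$. Then $w(t+1)=w(t)-\eta g$ and $\|g-d\|^2\le L^2V_t$. By smoothness and $q\le1$,

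$$f_k(w(t+1))-f_k(w(t))\le-\eta\langle d,g\rangle+\tfrac\eta2\|g\|^2\le\tfrac\eta2\|g-d\|^2\le qe_j .$$

Summing over the later steps of the round gives $M\le f_k(w(t+1))+q\sum_{l=j+1}^{\tau-1}e_l$. The remaining claims follow from

$$e_j+q\sum_{l=j+1}^{\tau-1}e_l\le(1-q)e_{\tau-1}+q\sum_{l=0}^{\tau-1}e_l\le B,$$

where the last step uses $\frac{(\tau-1)^2}2\le\binom\tau2$ and $\sum_{l<\tau}\frac{l^2}2=\binom\tau3+\frac12\binom\tau2$. ∎

## B PROOF OF LEMMA 4.2

Put $P=\eta g=w(t)-w(t+1)$ and $Q=w(t+1)-y$. Convexity and smoothness at $w_i(t)$ give

$$f_{i,k}(w(t+1))-f_{i,k}(y)\le\langle g_i,Q\rangle+\tfrac L2\|w(t+1)-w_i(t)\|^2 .$$

The squared norm averages to $\|P\|^2+V_t$, and $\frac L2V_t\le e_j$. Therefore

$$c\Delta\le(2-q)\big(2\langle P,Q\rangle+q\|P\|^2\big)=\|Q+P\|^2-\|Q-(1-q)P\|^2 .$$

Here $\|Q+P\|=r$. Take $X=\|Q-(1-q)P\|$, so that $X\le r$ because $\Delta\ge0$. The vector $Q$ is a convex combination of $Q+P$ and $Q-(1-q)P$, with weight $\frac{1-q}{2-q}\le\frac12$ on the first. Hence $s\le(r+X)/2$. ∎

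## C PROOF OF THEOREM 1

Fix $\theta\in(0,1)$, and put $c'=(1-\theta)c$ and $W=f_1(u)+A/(1-\theta)$. The infimum over $\theta$ of $A/(1-\theta)+B/\theta$ is $(\sqrt A+\sqrt B)^2$, so it suffices to prove $M\le W+B/\theta$. Suppose instead that $M>W+B/\theta$.

For each time $t=(k-1)\tau+j<T$ with $0\le j<\tau$, we construct a point $y$ such that

$$f_k(y)+\frac{r^2}{c'N}\le W,\qquad r\le\|y-a_k\|, \tag{6}$$

where $N=T-t$ and $r=\|w(t)-y\|$. At $t=0$, the point $y=u$ gives equality in both.

*Absorbing the drift.* Given equation 6, let $D=f_k(w(t+1))-f_k(y)$. By Lemma 4.1,

$$D\ge M-B+e_j-W>(1/\theta-1)B+e_j\ge e_j/\theta .$$

Thus $D-e_j\ge(1-\theta)D>0$. Lemma 4.2 supplies $X\in[0,r]$ with $c'D\le r^2-X^2$ and $2s\le r+X$.

*Moving the comparison point.* If $N\ge2$, set

$$y^+=y+\frac{w(t+1)-y}{2N-1},\qquad r^+=\|w(t+1)-y^+\|=\frac{2(N-1)s}{2N-1}.$$

Convexity gives $f_k(y^+)-f_k(y)\le D/(2N-1)$, and so

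$$
\begin{aligned}
c'\big(f_k(y^+)-f_k(y)\big)+\frac{(r^+)^2}{N-1}
&\le\frac{r^2-X^2}{2N-1}+\frac{(N-1)(r+X)^2}{(2N-1)^2}\\
&=\frac{r^2}N-\frac{\big((N-1)r-NX\big)^2}{N(2N-1)^2}\le\frac{r^2}N .
\end{aligned}
$$

This preserves the first inequality of equation 6. The second is preserved because $s\le r$ gives

$$r^+=s-\|y^+-y\|\le\|y-a_k\|-\|y^+-y\|\le\|y^+-a_k\| .$$

*Changing rounds.* If a new round begins at $t+1$, then $a_{k+1}$ is $a_k$ or $w(t+1)$. In either case $r^+\le\|y^+-a_{k+1}\|\le\|y^+-a_k\|$. Since $0\le\bar\mu_{k+1}\le\bar\mu_k$, we get $f_{k+1}(y^+)\le f_k(y^+)$. So equation 6 holds in the new round too.

*The last step.* At $N=1$ we obtain $M\le f_K(w(T))=f_K(y)+D\le f_K(y)+r^2/c'\le W$. This contradicts $M>W+B/\theta$. ∎

## D PROOF OF PROPOSITION 1

Put $b=\mu\xi(R+\xi/2)$, and abbreviate $w_i=w_i(t)$ and $w=w(t)$. For $\|y-w\|\le R$, convexity of $F_i$ and of the squared norm gives

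$$f_{i,k}(w_i)+\langle g_i,y-w_i\rangle\le F_i(y)+\mu_{i,k}\Big(\tfrac12\|w-a_k\|^2+\langle w_i-a_k,y-w\rangle\Big)\le F_i(y)+b .$$

Use this as the convexity step in Appendix B. For $r\le R$, Lemma 4.2 then holds with $F(y)$ in place of $f_k(y)$ and $e_j+b$ in place of $e_j$. Lemma 4.1 remains true when $b$ is added to both $e_j$ and $B$. Neither lemma uses part 2) of Assumption 1.

Run Appendix C with these replacements, with $W=F(u)+A/(1-\theta)$, and with the invariant

$$F(y)+\frac{r^2}{c'N}\le W,\qquad r\le R .$$

Now $D=f_k(w(t+1))-F(y)$. The estimate $F(y^+)-F(y)\le D/(2N-1)$ holds because $F$ is convex and $F\le f_k$. The condition $r\le R$ persists because $r^+\le s\le r$. The invariant does not involve $k$, so nothing needs checking when the round changes. ∎
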